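# LIMITING TRADE-OFF COEFFICIENTS OF MEAN–RISK MODELS FOR LONG SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency with second degree stochastic dominance forces an upper bound on the trade-off coefficient of the usual mean–risk models. Among normal distributions there is no such bound. We ask whether it disappears for sums of many independent, identically distributed terms. Let the terms take values in $\{0,\dots,k\}$, with probabilities ranging over a compact set of positive vectors that has nonempty interior. We find the exact limit of the largest admissible coefficient for a class of risk measures that includes the Gini and tail Gini measures, the standard deviation and the standard semideviation. The limit is infinite for $k\le2$. For $k\ge3$ it is the reciprocal of a Gauss quadrature sum of the Mills ratio with $\lfloor (k-1)/2\rfloor$ nodes. For Gini's mean difference the first finite value is $\sqrt2$. We also solve the symmetric case. For the Gini measures and the standard deviation, the same constants are the best asymptotic guarantees for portfolios of $k$ assets near a nondegenerate portfolio, under moment and smoothness conditions.

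**Key words.** Stochastic dominance, mean–risk analysis, absolute Lorenz curve, central limit theorem, Gauss quadrature, Mills ratio.

**AMS subject classifications.** Primary, 60E15, 91B06; Secondary, 60F05, 41A55, 91G10

## 1. Introduction

A mean–risk model ranks random outcomes $X$ by $\mu_X-\lambda r_X$, where $\mu_X$ is the mean and $r_X$ measures dispersion. The ranking is *consistent* with second degree stochastic dominance (SSD) if it never places an outcome below one that it dominates. An inconsistent model can prefer a decision to another that every risk-averse agent finds at least as good.

Consistency limits the trade-off coefficient $\lambda$. Yitzhaki [15] showed that $\lambda=1$ is admissible for Gini's mean difference. Ogryczak and Ruszczyński proved the same for semideviations [9] and, through their dual model of dominance, for tail Gini measures and deviations from a quantile [10]. For Gini's mean difference the constant $1$ is best possible, and it improves to $2$ on symmetric distributions [10, §4]. The standard deviation admits no positive coefficient in general, but it admits $\lambda=1$ on symmetric distributions [9]. For unrestricted distributions, such bounds correspond to the lower range dominance condition of [12].

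Normal distributions behave differently. One of them dominates another exactly when its mean is no smaller and its variance is no larger [6], so every $\lambda$ is admissible. Outcomes accumulated over many periods or many contracts are nearly normal. This suggests a question: *does the largest admissible coefficient tend to infinity as the number of terms grows, and if not, what is its limit?*

We have not found this question in the literature. Merton and Samuelson [8] showed that limit distributions can mislead an investor with a given utility function. Aubrun and Nechita [1] studied when long sums of copies of one variable dominate, in the first degree, those of another. A fixed pair of distributions with different means cannot reveal the bound, because the difference of means grows like $n$ and the risks grow like $\sqrt n$. Optimization over a continuum of decisions requires a statement that is uniform over pairs.

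We answer the question for terms with values in $\{0,\dots,k\}$ whose probabilities range over a compact set of positive vectors with nonempty interior. The limit does not depend on that set. For Gini's mean difference it is as follows.

| $k$ | $1,2$ | $3,4$ | $5,6$ | $7,8$ | $k\to\infty$ |
|---|---|---|---|---|---|
| limit | $\infty$ | $\sqrt2$ | $\sqrt2\,e^{-1/4}$ | $3\sqrt2/(2+e^{3/4})$ | $1$ |

Thus the normal approximation gives the right conclusion for binomial and trinomial trees, and the wrong one as soon as there are four branches.

The proof rests on the dual model of [10]. We show that the difference of the absolute Lorenz curves of two long sums is governed by a polynomial, with an error that is small *relative to that difference*. Dominance places the polynomial below a multiple of the Mills ratio. The resulting problem of one-sided approximation is solved by the classical argument of Markov and Stieltjes (see [3, 14]). Our expansion is of Cornish–Fisher type [5], and its proof uses standard Fourier inversion and exponential tilting [11].

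Section 2 defines the risk measures, and §3 computes the limiting constants. The expansion is derived in §4. The main theorem, including the symmetric case, is in §5. In §6 we obtain a sharp local guarantee for portfolios, and §7 concludes.

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We put $z(p)=\Phi^{-1}(p)$ and $w(p)=\min(p,1-p)$. The monic Hermite polynomials are defined by $H_l\varphi=(-1)^l\varphi^{(l)}$. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$.

## 2. Consistency and Dual Risk Measures

For an integrable $X$ let $F_X^{(2)}(\eta)=\mathbb E\max(\eta-X,0)$. The relation $X\succeq_{SSD}Y$ means that $F_X^{(2)}\le F_Y^{(2)}$ everywhere. It implies $\mu_X\ge\mu_Y$.

We need two facts from [10, §3]. Let $F_X^{(-1)}$ be the left-continuous quantile function. First, for $0<p<1$ the absolute Lorenz curve satisfies

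$$F_X^{(-2)}(p):=\int_0^pF_X^{(-1)}(\alpha)\,d\alpha=\max_\eta\{p\eta-F_X^{(2)}(\eta)\},\tag{2.1}$$

and the maximum is attained at $\eta=F_X^{(-1)}(p)$. Second, with $h_X(p)=p\mu_X-F_X^{(-2)}(p)$,

$$X\succeq_{SSD}Y\iff h_X(p)-h_Y(p)\le p(\mu_X-\mu_Y)\quad\text{for all }p\in(0,1).\tag{2.2}$$

The function $h_X$ is unchanged by translations of $X$, and $h_{-X}(p)=h_X(1-p)$.

**Lemma 2.1.** *Suppose that $F^{(2)}_{X_t}(\eta)$ has a derivative $\dot F_t(\eta)$ in $t$ that is bounded in $(t,\eta)$. Then, for $0<p<1$, the function $t\mapsto F^{(-2)}_{X_t}(p)$ is Lipschitz, and for almost every $t$*

$$\frac d{dt}F^{(-2)}_{X_t}(p)=-\dot F_t\big(F^{(-1)}_{X_t}(p)\big).$$

*Proof.* The functions of $t$ under the maximum in (2.1) have a common Lipschitz constant. Wherever their maximum is differentiable, it has the same derivative as any of them that touches it from below. □

**Definition 2.2.** For a class $\mathcal C$ of random variables, $\lambda^*(\mathcal C)\in[0,\infty]$ is the supremum of all $\lambda\ge0$ such that

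$$X,Y\in\mathcal C,\quad X\succeq_{SSD}Y\quad\Longrightarrow\quad\mu_X-\lambda r_X\ge\mu_Y-\lambda r_Y.$$

The implication then holds for all $\lambda\in[0,\lambda^*(\mathcal C))$. We consider risk measures with a quantile representation of Kusuoka's type [7].

**Definition 2.3.** Let $1<\kappa<\infty$ and $1/\kappa+1/\kappa'=1$. A risk measure on $\mathcal L_{\kappa'}$ is *regular* if

$$r_X=\max_{\psi\in\Psi}\int_0^1\psi(p)F_X^{(-1)}(p)\,dp=\max_{\psi\in\Psi}\int_0^1h_X\,d\psi,\tag{2.3}$$

where:

(a) $\Psi$ is a weakly compact subset of $\mathcal L_\kappa(0,1)$ consisting of nondecreasing functions with integral zero;

(b) for $X=Z$ the maximizer $\psi_0$ is unique;

(c) the measure $d\psi_0$ has infinite support.

The two integrals in (2.3) agree by integration by parts. The boundary terms vanish because a monotone $\psi\in\mathcal L_\kappa$ is $o(w^{-1/\kappa})$ at the endpoints, while $h_X=O(w^{1/\kappa})$.

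To a regular risk measure we attach the measure $\omega$ on $\mathbb R$ defined by

$$\int f\,d\omega=\int_0^1f(z(p))\,\varphi(z(p))\,d\psi_0(p).$$

The following risk measures are regular.

* *Tail Gini measure*, $G_X(\alpha)=2\alpha^{-2}\int_0^\alpha h_X(p)\,dp$ with $0<\alpha\le1$. Here $\Psi$ consists of one bounded function, and $d\omega=2\alpha^{-2}\varphi^2\,dz$ on $z<z(\alpha)$. Gini's mean difference is $\Gamma_X=G_X(1)$.
* *Standard deviation*, $\sigma_X$. Here $\Psi$ consists of all nondecreasing $\psi$ with integral zero and $\|\psi\|_2\le1$. We have $\psi_0=\Phi^{-1}$ and $d\omega=\varphi\,dz$.
* *Standard semideviation*, $\|\max(\mu_X-X,0)\|_2$. Here $\Psi$ consists of the functions $\int g-g$, where $g\ge0$ is nonincreasing and $\|g\|_2\le1$. We have $d\omega=\sqrt2\,\varphi\,dz$ on $z<0$.

In the last two cases, (2.3) and the uniqueness of $\psi_0$ follow from the Cauchy–Schwarz inequality.

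Fix $\gamma\in(1/\kappa,1)$. The derivative of $w^\gamma$ belongs to $\mathcal L_{\kappa'}$, so integration by parts gives

$$\sup_{\psi\in\Psi}\int_0^1w^\gamma\,d\psi<\infty.\tag{2.4}$$

In particular, $\int e^{cz^2}d\omega<\infty$ for $c<(1-\gamma)/2$.

## 3. The Mills Ratio and Gauss Quadrature

Let $r$ be regular. The Mills ratio of the lower tail is

$$M(z)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zt-t^2/2}\,dt.$$

All its derivatives are positive, and $M(z)\to0$ as $z\to-\infty$. For the symmetric case we use $\widetilde M(v)=M(-\sqrt v)$ and the image $\widetilde\omega$ of $\omega$ under $z\mapsto z^2$. We have $(-1)^j\widetilde M^{(j)}>0$ on $(0,\infty)$, because each function $e^{-t\sqrt v}$ with $t>0$ has this property.

Let $\omega_m$ be the Gauss rule with $m$ nodes for $\omega$. It is the unique positive measure with $m$ atoms that agrees with $\omega$ on polynomials of degree at most $2m-1$. Its atoms lie in the interior of the convex hull of the support of $\omega$ [14, §§3.3–3.4]. Define $\widetilde\omega_m$ from $\widetilde\omega$ in the same way, and put

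$$\Lambda_m=\Big(\int M\,d\omega_m\Big)^{-1},\qquad\widetilde\Lambda_m=\Big(\int\widetilde M\,d\widetilde\omega_m\Big)^{-1}.$$

For $m=0$ both rules are the zero measure, and $\Lambda_0=\widetilde\Lambda_0=\infty$.

**Lemma 3.1.** *Consider polynomials $q$ with $q\le M$ on $\mathbb R$.*

(i) *If $\deg q\le2m$, then $\int q\,d\omega\le1/\Lambda_m$. For $m\ge1$, equality holds for one such polynomial of degree $2m-1$.*

(ii) *If $q$ is even and $\deg q\le4m$, then $\int q\,d\omega\le1/\widetilde\Lambda_m$. For $m\ge1$, equality holds for one such polynomial of degree $4m-2$.*

*Both extremal polynomials tend to $-\infty$ as $z\to-\infty$.*

*Proof.* (i) Let $\Pi$ be the monic polynomial of degree $m$ that vanishes at the nodes. Write $q=b\,\Pi^2+q_1$ with $\deg q_1\le2m-1$. Since $M(-\infty)=0$, we have $b\le0$. Hence

$$\int q\,d\omega\le\int q_1\,d\omega=\int q_1\,d\omega_m=\int q\,d\omega_m\le\int M\,d\omega_m.$$

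Equality holds for the polynomial $q$ of degree at most $2m-1$ that matches $M$ and $M'$ at the nodes. By the remainder formula of Hermite interpolation,

$$M(z)-q(z)=M^{(2m)}(\xi)\,\Pi(z)^2/(2m)!\ge0$$

for some $\xi$. The coefficient of $z^{2m-1}$ in $q$ is a value of $M^{(2m-1)}/(2m-1)!$, so it is positive.

(ii) Write $q(z)=\widetilde q(z^2)$. Since $M$ increases, $q\le M$ is equivalent to $\widetilde q\le\widetilde M$ on $[0,\infty)$. Repeat the argument for $\widetilde q$ and $\widetilde\omega$, using $\widetilde M(\infty)=0$ and $\widetilde M^{(2m)}>0$. The leading coefficient of the interpolant is now negative. □

**Proposition 3.2.** *Both sequences are nonincreasing, and*

$$\lim_{m\to\infty}\Lambda_m=\Big(\int_0^1p\,d\psi_0(p)\Big)^{-1},\qquad\lim_{m\to\infty}\widetilde\Lambda_m=\Big(\int_0^1w\,d\psi_0\Big)^{-1}.$$

*Proof.* By Lemma 3.1, $1/\Lambda_m$ is nondecreasing and is at most $\int M\,d\omega=\int p\,d\psi_0$. The measure $\omega$ has exponential moments, so the method of moments [2, §30] shows that $\omega_m\to\omega$ weakly. As $M$ is continuous and nonnegative, $\liminf\int M\,d\omega_m\ge\int M\,d\omega$. The same argument applies to $\widetilde\omega$, which also has an exponential moment. □

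For $\Gamma$ the measure $\omega$ is $\pi^{-1/2}$ times the centered normal law of variance $1/2$. For $\sigma$ it is the standard normal law. The Gauss–Hermite rules and the identity $M(z)+M(-z)=1/\varphi(z)$ give the following values.

| | $r=\Gamma$ | $r=\sigma$ |
|---|---|---|
| $\Lambda_1$ | $\sqrt2\approx1.414$ | $\sqrt{2/\pi}\approx0.798$ |
| $\Lambda_2$ | $\sqrt2\,e^{-1/4}\approx1.101$ | $\sqrt{2/(\pi e)}\approx0.484$ |
| $\Lambda_3$ | $3\sqrt2/(2+e^{3/4})\approx1.031$ | $3\sqrt{2/\pi}/(2+e^{3/2})\approx0.369$ |
| $\lim\Lambda_m$ | $1$ | $0$ |
| $\widetilde\Lambda_1$ | $\sqrt\pi/M(-1/\sqrt2)\approx2.297$ | $1/M(-1)\approx1.525$ |
| $\lim\widetilde\Lambda_m$ | $2$ | $\sqrt{\pi/2}\approx1.253$ |

## 4. Lorenz Curves of Long Sums

Fix $k\ge1$. We identify a distribution on $\{0,\dots,k\}$ with its generating polynomial $P(x)$. Its mean and standard deviation are $\mu_P$ and $\sigma_P$. We write $S_n(P)$ for a sum of $n$ independent terms with this distribution.

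Let $\mathcal K$ be the set of distributions whose $k+1$ probabilities are all at least a fixed $\varepsilon_0>0$. In this section $n$ is large, and all constants and error terms are uniform over $\mathcal K$. The standardized sums converge to $Z$ in distribution, uniformly over $\mathcal K$, by the Berry–Esseen theorem. Their moments of every order are bounded, by Hoeffding's inequality.

Put $N=n-1$, $s=\sigma_P\sqrt N$ and $y_j=(j-N\mu_P)/s$. Let $f_l(j)$ be the coefficient of $x^j$ in $(x-1)^lP(x)^N$. We need to control these coefficients both in the center and down to the smallest outcome.

**Lemma 4.1.** *Let $0\le l\le k$.*

(i) *Uniformly in $j\in\mathbb Z$, we have $s^{l+1}f_l(j)=H_l(y_j)\varphi(y_j)+o(1)$.*

(ii) *For $0\le j\le N\mu_P$ there is a number $u\in[0,s]$, independent of $l$, such that $u\asymp|y_j|$ and*

$$s^lf_l(j)=f_0(j)\big[(-u)^l+O\big((1+u)^{l-1}\big)\big].$$

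*Proof.* For $0<\rho\le1$ consider the tilted distribution $\widehat P(x)=P(\rho x)/P(\rho)$. It gives the value $0$ a probability $\asymp1$, the value $1$ a probability $\asymp\rho$, and all positive values together a probability $O(\rho)$. Its variance is therefore $\asymp\rho$. Moreover $1-|\widehat P(e^{i\xi})|^2\ge c\rho(1-\cos\xi)$, so

$$|\widehat P(e^{i\xi})|\le e^{-c\rho\xi^2}\qquad(|\xi|\le\pi).\tag{4.1}$$

Cauchy's formula gives

$$f_l(j)=\frac{P(\rho)^N}{\rho^j}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}(\rho e^{i\xi}-1)^l\,\widehat P(e^{i\xi})^Ne^{-ij\xi}\,d\xi.\tag{4.2}$$

For (i), take $\rho=1$ and substitute $\xi=\zeta/s$. The central limit theorem and dominated convergence, justified by (4.1), show that $s^{l+1}f_l(j)$ differs by $o(1)$ from

$$\frac1{2\pi}\int_{\mathbb R}(i\zeta)^le^{-\zeta^2/2-iy_j\zeta}\,d\zeta=H_l(y_j)\varphi(y_j).$$

For $j=0$, assertion (ii) holds with $u=s$ and no error. For $j\ge1$, choose $\rho$ so that $\widehat P$ has mean $j/N$. The derivative of this mean in $\rho$ is the variance of $\widehat P$ divided by $\rho$, which is $\asymp1$. Thus $N\rho\asymp j$, and $u:=s(1-\rho)\asymp|y_j|$.

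We claim that

$$\mathbb P\{S_N(\widehat P)=j\}\ge c(N\rho)^{-1/2}.\tag{4.3}$$

It suffices to check this along sequences with $N\to\infty$ on which $j$ either is constant or tends to infinity. In the first case, the event that $j$ terms equal $1$ and the others equal $0$ has probability bounded below. In the second case, $S_N(\widehat P)$ has mean $j$, bounded terms, and variance $v\asymp N\rho\to\infty$. Fourier inversion, the central limit theorem and (4.1) then give $\sqrt v\,\mathbb P\{S_N(\widehat P)=j\}\to(2\pi)^{-1/2}$. This proves (4.3).

Finally,

$$|(\rho e^{i\xi}-1)^l-(\rho-1)^l|\le C\sum_{\nu=1}^l(1-\rho)^{l-\nu}(\rho|\xi|)^\nu,$$

and

$$\int_{\mathbb R}(\rho|\xi|)^\nu e^{-cN\rho\xi^2}d\xi\le CN^{-\nu/2}(N\rho)^{-1/2}.$$

Together with (4.1)–(4.3), these bounds yield

$$|f_l(j)-(\rho-1)^lf_0(j)|\le Cf_0(j)\sum_{\nu=1}^l(1-\rho)^{l-\nu}N^{-\nu/2}.$$

Multiplication by $s^l$ proves (ii). □

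Now let $P_0,P_1\in\mathcal K$, and write

$$P_1-P_0=\sum_{l=1}^ka_l(x-1)^l,\qquad P_t=P_0+t(P_1-P_0),\qquad s_t=\sigma_{P_t}\sqrt N.$$

Define

$$\beta_l=na_l\int_0^1s_t^{1-l}\,dt,\qquad|\beta|=\max_{1\le l\le k}|\beta_l|,\qquad q=\sum_{l=2}^k\beta_lH_{l-2}.\tag{4.4}$$

Since $s_t\asymp\sqrt n$, we have $n|a_l|s_t^{1-l}\asymp|\beta_l|$ for every $t$.

**Theorem 4.2.** *Let $r$ be regular. Uniformly in $P_0,P_1\in\mathcal K$ and $p\in(0,1)$, the sums $X=S_n(P_1)$ and $Y=S_n(P_0)$ satisfy $\mu_X-\mu_Y=\beta_1$ and*

$$h_X(p)-h_Y(p)=q(z(p))\,\varphi(z(p))+o(1)\,|\beta|\,w(p)^\gamma,\tag{4.5}$$

$$r_X-r_Y=\int q\,d\omega+o(1)\,|\beta|.\tag{4.6}$$

*Proof.* The formula for the means holds because $a_1=P_1'(1)-P_0'(1)$.

The value $F^{(2)}_{S_n(P)}(j+1)$ is the coefficient of $x^j$ in $P(x)^n/(1-x)^2$. Differentiating along $P_t$, we get

$$\dot F_t(j+1)=-na_1\,\mathbb P\{S_N(P_t)\le j\}+\sum_{l=2}^kna_lf_{l-2}(j),\tag{4.7}$$

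where the $f_l$ belong to $P_t$. Let $j+1$ be the left $p$-quantile of $S_n(P_t)$, so that $j$ depends on $t$ and $p$. By Lemma 2.1,

$$h_X(p)-h_Y(p)=\int_0^1\big[p\beta_1+\dot F_t(j+1)\big]\,dt.\tag{4.8}$$

Suppose first that $p$ stays in a compact subset of $(0,1)$. Then $y_j-z(p)\to0$ and $\mathbb P\{S_N(P_t)\le j\}-p\to0$, uniformly. Lemma 4.1(i) and (4.7)–(4.8) give (4.5) on that subset.

Next, fix $\gamma'\in(\gamma,1)$ and let $p\le1/4$. Then $j\le N\mu_{P_t}$, and

$$\varepsilon_0\,\mathbb P\{S_N(P_t)\le j\}\le\mathbb P\{S_n(P_t)\le j\}<p.$$

We have $f_{l-2}(j)=-\sum_{\nu\le j}f_{l-1}(\nu)$. Lemma 4.1(ii), Hölder's inequality and the moment bounds therefore give

$$s_t^{l-1}|f_{l-2}(j)|\le C\sum_{\nu\le j}(1+|y_\nu|)^{l-1}f_0(\nu)\le Cp^{\gamma'}.$$

It follows that $|h_X(p)-h_Y(p)|\le C|\beta|p^{\gamma'}$.

For $p\ge3/4$, replace each $P(x)$ by $x^kP(1/x)$, which replaces $h(p)$ by $h(1-p)$. The new coefficient $a_l$ is a fixed linear combination of the old $a_1,\dots,a_l$, so $|\beta|$ grows by at most a constant factor.

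Thus both $|h_X-h_Y|$ and $|q(z(p))|\varphi(z(p))$ are at most $C|\beta|w^{\gamma'}$ near the endpoints. Since $w^{\gamma'-\gamma}$ tends to zero there, (4.5) holds on all of $(0,1)$.

Let $\psi_X,\psi_Y$ be maximizers in (2.3) for $X,Y$. Then

$$\int(h_X-h_Y)\,d\psi_Y\le r_X-r_Y\le\int(h_X-h_Y)\,d\psi_X.\tag{4.9}$$

Standardizing a variable does not change its maximizers. Along any sequence of distributions in $\mathcal K$, the quantile functions of the standardized sums converge to $\Phi^{-1}$ in $\mathcal L_{\kappa'}$. Every weak cluster point of the maximizers is therefore a maximizer for $Z$. Hence $\psi_X$ and $\psi_Y$ converge weakly to $\psi_0$. For either of them,

$$\int H_l(z(p))\varphi(z(p))\,d\psi(p)=\int\psi(p)H_{l+1}(z(p))\,dp\longrightarrow\int H_l\,d\omega.$$

Substituting (4.5) in (4.9) and using (2.4), we obtain (4.6). □

## 5. Mean–Risk Models on Recombining Trees

Suppose that a decision selects the branch probabilities $P$ of a recombining tree with $k+1$ branches and $n$ stages. The outcome is $S_n(P)$. Call $P$ *symmetric* if $P(x)=x^kP(1/x)$. All symmetric $P$ have the same mean, so in that case we also let the decision add a sure payment.

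**Theorem 5.1.** *Let $r$ be regular. Let $\mathcal P$ be a compact set of distributions on $\{0,\dots,k\}$, each with all $k+1$ probabilities positive.*

(i) *If $\mathcal P$ has nonempty interior in the probability simplex and $\mathcal C_n=\{S_n(P):P\in\mathcal P\}$, then*

$$\lim_{n\to\infty}\lambda^*(\mathcal C_n)=\Lambda_{\lfloor(k-1)/2\rfloor}.$$

(ii) *If $\mathcal P$ consists of symmetric distributions and has nonempty interior among them, and $\mathcal C_n=\{b+S_n(P):b\in\mathbb R,\ P\in\mathcal P\}$, then*

$$\lim_{n\to\infty}\lambda^*(\mathcal C_n)=\widetilde\Lambda_{\lfloor k/4\rfloor}.$$

*Proof.* Choose $\varepsilon_0$ so that $\mathcal P\subset\mathcal K$. Denote the asserted limit by $\Lambda$ and its index by $m$.

*Lower bound.* Let $0<\lambda<\Lambda$. Suppose that for infinitely many $n$ there are $X,Y\in\mathcal C_n$ with $X\succeq_{SSD}Y$ and

$$0\le\mu_X-\mu_Y<\lambda(r_X-r_Y).\tag{5.1}$$

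Define $\beta$ and $q$ by (4.4). Sure payments do not affect (4.5) and (4.6). We have $\beta_1=\mu_X-\mu_Y$ in case (i) and $\beta_1=0$ in case (ii).

The number $\delta=\max(\mu_X-\mu_Y,|\beta|)$ is positive by (5.1) and (4.6). Along a subsequence, $(\mu_X-\mu_Y)/\delta\to a\ge0$ and $q/\delta\to\bar q$, where $a$ and $\bar q$ are not both zero. Passing to the limit in (2.2) and (5.1), we obtain

$$\bar q\le aM,\qquad a\le\lambda\int\bar q\,d\omega.\tag{5.2}$$

In case (i), $\deg\bar q\le k-2\le2m$. In case (ii), the functions $h_X,h_Y$ are symmetric about $1/2$, so $\bar q$ is even. Its degree is at most $k-2\le4m+1$, and hence at most $4m$.

If $a=0$, then $\bar q$ is a nonzero, nonpositive polynomial. Since $\omega$ has infinite support, $\int\bar q\,d\omega<0$, contrary to (5.2). If $a>0$, then Lemma 3.1 and (5.2) give $a\le\lambda a/\Lambda<a$. Both cases are impossible, so $\liminf\lambda^*(\mathcal C_n)\ge\Lambda$.

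*Upper bound.* We may assume $m\ge1$. Write the extremal polynomial of Lemma 3.1 as

$$q^*=\sum_{l=2}^Lb_lH_{l-2},\qquad L=\deg q^*+2\le k.$$

Its behavior at $-\infty$ means that $(-1)^Lb_L<0$. Fix $\varepsilon>0$ and an interior point $P$ of $\mathcal P$, in the relative sense in case (ii). With $s=\sigma_P\sqrt N$, consider the direction

$$R(x)=\frac1n\sum_{l=2}^Lb_ls^{l-1}(x-1)^l\Big(1+\frac{x-1}2\Big)^{k-l}.$$

By (4.7), the derivative of $F^{(2)}_{S_n(P+tR)}(j+1)$ at $t=0$ is

$$V(j)=\sum_{l=2}^Lb_ls^{l-1}\sum_{\nu=0}^{k-l}\binom{k-l}{\nu}2^{-\nu}f_{l-2+\nu}(j).$$

We claim that for large $n$,

$$V(j)<(1+\varepsilon)\,\mathbb P\{S_n(P)\le j\}\qquad(0\le j<kn).\tag{5.3}$$

For $y_j\le0$, Lemma 4.1(ii) and the inequality $u\le s$ give

$$V(j)=sf_0(j)\Big[\sum_{l=2}^Lb_l(-u)^{l-2}\Big(1-\frac u{2s}\Big)^{k-l}+O\big((1+u)^{L-3}\big)\Big].$$

The factor $1-u/(2s)$ lies in $[1/2,1]$. The term with $l=L$ is therefore at most $-cu^{L-2}$, and it dominates when $u$ is large. Consequently there is $B>0$, independent of $n$, such that $V(j)<0$ whenever $y_j\le-B$.

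For $y_j>-B$, Lemma 4.1(i) gives, uniformly,

$$V(j)=q^*(y_j)\varphi(y_j)+o(1)\le\Phi(y_j)+o(1).$$

The right side of (5.3) equals $(1+\varepsilon)\Phi(y_j)+o(1)$, and $\Phi(y_j)\ge\Phi(-B)>0$. This proves (5.3).

In case (i), put

$$X_t=S_n\big(P+tR+t(1+\varepsilon)(x-1)/n\big).$$

Since $\mathbb P\{S_N(P)\le j\}\ge\mathbb P\{S_n(P)\le j\}$, formulas (4.7) and (5.3) show that $\dot F_0(j+1)<0$ for $0\le j<kn$. These finitely many strict inequalities persist for small $t>0$, and $\dot F_t(0)=0$. By Lemma 2.1 the absolute Lorenz curve is nondecreasing in $t$, so $X_t\succeq_{SSD}X_0$.

In case (ii), only even $l$ occur, so $P+tR$ is symmetric. Put

$$X_t=t(1+\varepsilon)+S_n(P+tR).$$

Inequalities (5.3) persist along $P+tR$ for small $t$. If $j+1$ is the left $p$-quantile of the sum, then $\mathbb P\{S_n(P+tR)\le j\}<p$. By Lemma 2.1, the Lorenz curve of the sum decreases at $p$ at a rate of at most $(1+\varepsilon)p$. The payment compensates for this decrease, so again $X_t\succeq_{SSD}X_0$.

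In both cases $X_t\in\mathcal C_n$ for small $t$, and $\mu_{X_t}-\mu_{X_0}=t(1+\varepsilon)$. For $l\ge2$ the coefficients (4.4) of this pair satisfy

$$\lim_{t\downarrow0}\beta_l/t=b_l+O(1/s),$$

where $b_l=0$ for $l>L$. If $t=t_n$ is chosen small enough, (4.6) therefore yields

$$\frac{r_{X_t}-r_{X_0}}{\mu_{X_t}-\mu_{X_0}}\longrightarrow\frac1{1+\varepsilon}\int q^*\,d\omega=\frac1{(1+\varepsilon)\Lambda}.$$

Hence $\limsup\lambda^*(\mathcal C_n)\le(1+\varepsilon)\Lambda$, and $\varepsilon$ was arbitrary. □

The theorem determines when optimal solutions are guaranteed to be SSD-efficient, that is, not strictly dominated by a feasible outcome.

**Corollary 5.2.** *In either case of Theorem 5.1, let $r$ be $\Gamma$ or $\sigma$, and let $\Lambda$ be the limit. If $0<\lambda<\Lambda$ and $n$ is large, then for every $Q\subset\mathcal C_n$, each maximizer of $\mu_X-\lambda r_X$ over $Q$ is SSD-efficient in $Q$. If $\lambda>\Lambda$ and $n$ is large, this fails for some two-element set $Q$.*

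*Proof.* Let $0<\lambda<\lambda^*(\mathcal C_n)$, and let $X$ strictly dominate $Y$. If $\mu_X>\mu_Y$, consistency at a slightly larger coefficient shows that $X$ has the larger objective value. If $\mu_X=\mu_Y$, the same follows from

$$\Gamma_X-\Gamma_Y=2\int_0^1(h_X-h_Y)\,dp<0,\qquad\sigma_X^2-\sigma_Y^2=2\int_{\mathbb R}(F_X^{(2)}-F_Y^{(2)})\,d\eta<0.$$

For $\lambda>\lambda^*(\mathcal C_n)$, take for $Q$ a pair that violates consistency. □

**Remark 1.** Theorem 5.1(i) applies to the set of products $\prod_{\nu=1}^k(1-p_\nu+p_\nu x)$, where the $p_\nu$ range over a nondegenerate compact interval in $(0,1)$. This set has nonempty interior, because simple real roots remain real under small perturbations. The outcome is then the number of successes in $k$ independent pools of $n$ contracts each. The bound disappears with two pools, while with three pools the limit for $\Gamma$ is $\sqrt2$. All these distributions are log-concave, so requiring unimodality does not improve the limits.

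**Remark 2.** The deviation from a quantile, $h_X(\alpha)/\alpha$ with $0<\alpha<1$, and the absolute semideviation, $\bar\delta_X=\max_ph_X(p)$, satisfy (a) and (b) of Definition 2.3, but their $\omega$ has a single atom. In case (i) with $k\ge3$, their limits are $1$ and $2$, respectively. Indeed, neither Theorem 4.2 nor the construction of dominating pairs uses (c). Taking for $q^*$ the tangent to $M$ at the atom gives the upper bounds. The lower bounds follow from (2.2) and from the inequality $\bar\delta_X-\bar\delta_Y\le\mathbb P\{X<\mu_X\}(\mu_X-\mu_Y)$ for $X\succeq_{SSD}Y$ [10, §4], in which the probability tends to $1/2$.

## 6. Mean–Risk Portfolio Models

Now let the decision change the outcomes instead of their probabilities. Let $A\in\mathbb R^k$, $k\ge2$, be the vector of one-period gains of $k$ assets, and let $T_n$ be a sum of $n$ independent copies of $A$. A set $D\subset\mathbb R^k$ of constant holdings gives the class

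$$\mathcal C_n(D)=\{\langle d,T_n\rangle:d\in D\}.$$

We call a portfolio $d^0$ *nondegenerate* if the following conditions hold:

(A1) $\mathbb E\|A\|^{k+1}<\infty$;

(A2) $|\mathbb Ee^{i\xi\langle d,A\rangle}|\le C|\xi|^{-c}$ for all $\xi\ne0$ and all $d$ near $d^0$;

(A3) the first $k$ moments of $\langle d,A\rangle$, as functions of $d$, have a nonsingular Jacobian at $d^0$.

**Theorem 6.1.** *Let $r$ be $\sigma$ or a tail Gini measure $G(\alpha)$, $0<\alpha\le1$. Every nondegenerate portfolio has a neighborhood $D$, independent of $n$, such that*

$$\liminf_{n\to\infty}\lambda^*(\mathcal C_n(D))\ge\Lambda_{\lfloor(k-1)/2\rfloor}.$$

*Proof.* Let $\theta_l(d)$ be the $l$th cumulant of $\langle d,A\rangle$ divided by $l!$. By (A3), $\theta=(\theta_1,\dots,\theta_k)$ is a smooth coordinate system near $d^0$. Let $D$ be a small closed ball in these coordinates.

Join two portfolios $d_0,d_1\in D$ by the path $d_t$ along which $\theta$ is affine. Put $a=\theta(d_1)-\theta(d_0)$, and let $s_t$ be the standard deviation of $\langle d_t,T_n\rangle$. Define $\beta$ and $q$ by (4.4). For $X=\langle d_1,T_n\rangle$ and $Y=\langle d_0,T_n\rangle$ we again have $\mu_X-\mu_Y=\beta_1$. All estimates below are uniform in $d_0,d_1,t$.

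Let $\chi_t$ be the characteristic function of the centered gain $\langle d_t,A-\mathbb EA\rangle$. By (A2), its variance is positive and $|\chi_t(\xi)|<1$ for $\xi\ne0$. Taylor's formula near zero, (A2) near infinity, and compactness in between give

$$|\chi_t(\xi)|\le(1+\xi^2)^{-c}.\tag{6.1}$$

Modulo $\xi^{k+1}$, the Taylor polynomial of $\chi_t$ equals $\exp\sum_{l=2}^k\theta_l(d_t)(i\xi)^l$. By (A1) and the bound $\|\dot d_t\|\le C\|a\|$, the derivative $\dot\chi_t$ differs from the $t$-derivative of that polynomial by $O(\|a\||\xi|^{k+1})$. Thus, for all real $\xi$,

$$\dot\chi_t(\xi)=\chi_t(\xi)\sum_{l=2}^ka_l(i\xi)^l+O\big(\|a\||\xi|^{k+1}\big).\tag{6.2}$$

Let $\dot F_t$ refer to the centered sums. The identity $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos x\xi)\xi^{-2}d\xi$ shows that, for large $n$,

$$\dot F_t(\eta)=-\frac n{2\pi}\int_{\mathbb R}e^{-i\eta\xi}\,\xi^{-2}\,\dot\chi_t(\xi)\chi_t(\xi)^{n-1}\,d\xi.$$

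Differentiation under the integral is justified by (6.1) and (6.2). The remainder in (6.2) contributes $O(\|a\|n^{1-k/2})=O(|\beta|n^{-1/2})$. In the other terms substitute $\xi=\zeta/s_t$. The central limit theorem and dominated convergence, justified by (6.1), give

$$\dot F_t(\eta)=\sum_{l=2}^kna_ls_t^{1-l}(H_{l-2}\varphi)(\eta/s_t)+o(1)|\beta|$$

uniformly in $\eta$.

If $\eta$ is the $p$-quantile of the centered sum, then $\Phi(\eta/s_t)-p\to0$ uniformly in $p$. The functions $(H_l\varphi)\circ\Phi^{-1}$ are uniformly continuous on $(0,1)$. Lemma 2.1 therefore yields, uniformly in $p$,

$$h_X(p)-h_Y(p)=q(z(p))\varphi(z(p))+o(1)|\beta|.$$

For a tail Gini measure, integration gives (4.6). For the standard deviation, $s_t^2=2n\theta_2(d_t)$ gives the exact identity $\sigma_X-\sigma_Y=\beta_2=\int q\,d\omega$. The proof of the lower bound in Theorem 5.1(i) now applies without change. □

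No better guarantee is possible. The extremal market consists of polynomial payoffs of one normal factor. For $k=3$ these are a sure payment, a linear payoff and a quadratic payoff. The first-order condition in the proof is that of marginal conditional stochastic dominance [13].

**Theorem 6.2.** *Let $k\ge3$, $A=(H_0(Z),\dots,H_{k-1}(Z))$ and $d^0=(0,1,0,\dots,0)$. Then $d^0$ is nondegenerate. For every regular $r$, every neighborhood $D$ of $d^0$ and every $n\ge1$,*

$$\lambda^*(\mathcal C_n(D))\le\Lambda_{\lfloor(k-1)/2\rfloor}.$$

*Proof.* Condition (A1) is clear. The Jacobian in (A3) has entries $j\,\mathbb E[Z^{j-1}H_{l-1}(Z)]$, so it is triangular with nonzero diagonal.

To check (A2), write $\langle d,A\rangle=g(Z)$. The mean of $g'(Z)$ is the second coordinate of $d$, which is close to $1$. The Carbery–Wright inequality [4] states that $\mathbb P\{|f(Z)|\le\tau\|f(Z)\|_2\}\le C_k\tau^{1/k}$ for nonzero polynomials $f$ of degree at most $k$. Hence $\{|g'|\le\tau\}$ has normal measure $O(\tau^{1/k})$. Its complement splits into boundedly many intervals on which $g'$ is monotone. Integration by parts bounds $\int e^{i\xi g}\varphi$ over each of them by $C/(\tau|\xi|)$. The choice $\tau=|\xi|^{-1/2}$ gives (A2).

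Let $m=\lfloor(k-1)/2\rfloor$, and let $q^*=\sum_{l=2}^{2m+1}b_lH_{l-2}$ be the extremal polynomial of Lemma 3.1(i). Let $Z_1,\dots,Z_n$ be the factors of the $n$ periods. Fix $\varepsilon>0$ and put

$$Y=\sum_{\nu=1}^nZ_\nu,\qquad U=\frac Y{\sqrt n},\qquad W=1+\varepsilon+\sum_{l=2}^{2m+1}b_l\,n^{(l-3)/2}\sum_{\nu=1}^nH_{l-1}(Z_\nu).$$

Then $Y+tW\in\mathcal C_n(D)$ for small $t$. Since $\mathbb E[H_j(Z_\nu)\mid U]=n^{-j/2}H_j(U)$, we have

$$\mathbb E[W\mid U]=1+\varepsilon+\sum_lb_lH_{l-1}(U).$$

Consequently,

$$\mathbb E[W\mathbf 1_{\{U\le z\}}]=(1+\varepsilon)\Phi(z)-q^*(z)\varphi(z)\ge\varepsilon\Phi(z).\tag{6.3}$$

For every $\eta$,

$$F^{(2)}_Y(\eta)-F^{(2)}_{Y+tW}(\eta)=\int_0^t\mathbb E[W\mathbf 1_{\{Y+\tau W\le\eta\}}]\,d\tau.\tag{6.4}$$

As $b_{2m+1}>0$, the polynomial $W$ tends to $+\infty$ with $\|(Z_1,\dots,Z_n)\|$. Hence there is $B$ such that $Y+\tau W>-B$ on the event $\{W<0\}$, for all $\tau\in[0,1]$. For $\eta\le-B$ the integrand in (6.4) is thus nonnegative.

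For $\eta>-B$, the integrand at $\tau=0$ is at least $\varepsilon\Phi(-B/\sqrt n)$, by (6.3). Its value at $\tau$ differs from its value at zero by at most

$$\|W\|_2\,\mathbb P\{|Y-\eta|\le\tau|W|\}^{1/2}.$$

This tends to zero with $\tau$, uniformly in $\eta$, because $Y$ has a bounded density. Therefore $Y+tW\succeq_{SSD}Y$ for small $t>0$.

The mean increases by $t(1+\varepsilon)$. By (2.3), the Hardy–Littlewood rearrangement inequality and integration by parts,

$$r_{Y+tW}\ge\mathbb E\big[\psi_0(\Phi(U))(Y+tW)\big]=r_Y+t\int q^*\,d\omega=r_Y+t/\Lambda_m.$$

Hence $\lambda^*(\mathcal C_n(D))\le(1+\varepsilon)\Lambda_m$ for every $\varepsilon>0$. □

## 7. Conclusions

For the recombining trees of Theorem 5.1, the limit of the largest consistent trade-off coefficient depends only on the number of branches and on the maximizer $\psi_0$ of the regular risk measure at the normal law. The bound disappears with at most three branches, or with at most four in the symmetric case. With more branches it persists, and its value is given by Gauss quadrature. As the number of branches grows, the limits for Gini's mean difference decrease to $1$ in general and to $2$ under symmetry. The constants of [10] therefore remain sharp for sums that are arbitrarily close to normal.

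For the Gini measures and the standard deviation, the constants $\Lambda_m$ are also the best asymptotic guarantees near nondegenerate portfolios. With three or four assets, every $\lambda<\sqrt2$ is eventually admissible there for Gini's mean difference, and every $\lambda<\sqrt{2/\pi}$ for the standard deviation.

We have not determined the limit for each individual market, nor the rate of convergence in $n$. The inconsistent pairs constructed here depend on $n$ and are close to each other, and we make no claim about the size of the resulting loss.
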